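\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{A Simple Convergence Proof for Fast Nonconvex Low-Rank Matrix Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex regularizers are widely used to learn low-rank matrices, and the FaNCL algorithm of Yao, Kwok and Zhong makes them practical by replacing the SVD with a few warm-started power iterations. Its main theorem asserts that the iterates reach a critical point in finitely many steps. However, this statement is false, so it cannot be proved at full strength. Small examples show that finite termination, convergence and criticality can each fail. In this paper, we give a short proof of a corrected theorem. It rests on one inequality, and never estimates the error of the power method. Sufficient decrease, and hence the $O(1/T)$ rate, holds after a single power iteration. All limit points are critical under the subspace condition that the original proof uses implicitly. Without that condition, they are almost surely critical if one Gaussian vector is added to each warm start. Moreover, bounded iterates converge for all the commonly used losses and regularizers.
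\end{abstract}

\section{Introduction}

Low-rank models underlie matrix completion, robust principal component analysis and many other learning tasks. Nonconvex penalties on the singular values often recover such models better than the nuclear norm. Examples are the capped-$\ell_1$ penalty, the log-sum penalty, the truncated nuclear norm (TNN), SCAD and MCP. The resulting problems can be solved by proximal gradient steps \cite{lu}, but each step needs an SVD. Yao, Kwok and Zhong \cite{yao15} proposed FaNCL, which uses the warm-started power method instead.

The main theorem on FaNCL \cite[Theorem III.5]{yao15} makes three claims: the iterates converge, the limit is critical, and finitely many iterations suffice. However, its proof deduces convergence from $\FN{X^{t+1}-X^t}\to0$, applies the optimality condition of an exact proximal step to an inexact one, and does not address finite termination. We show that none of the three claims holds under the stated assumptions.

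Later work weakens the statement. The journal version \cite{yao19} assumes a coercive loss and claims only that limit points are critical. Like \cite{yao17}, it also assumes that a step returns its input only at an exact fixed point. Its development includes a cutoff for the singular values, a reduction of the proximal operator, convergence of the inner power iterations, and a decomposition of the regularizer into convex parts. Another approach is to control the error of each inexact step \cite{gu,lee,bellavia}, which a fixed number of power iterations does not guarantee. For exact steps, short convergence proofs are well known \cite{attouch,gong}, but they do not cover the power method.

In this paper, we avoid comparing the inexact step with the exact one. We observe instead that its proximal objective is no larger than that of \emph{any matrix whose rows lie in the warm-start subspace}. Comparing with the current iterate gives descent. Comparing with a fixed matrix and taking limits gives criticality. These two proofs take about a page, and need no spectral gap, no convergence theory for the power method, and no subdifferential formula for spectral functions. Comparing with a rotation of the current iterate gives convergence of the whole sequence, through the Kurdyka--\L ojasiewicz (KL) inequality.

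Several ingredients are known. The block power method is a form of alternating minimization \cite{oseledets}. The closest uses of this viewpoint are the descent property of softImpute-ALS \cite{hastie} and the KL analysis of a related factorized method \cite{tao}. Gaussian starting vectors are standard \cite{halko}, and rank-one tests of optimality are familiar from convex low-rank problems \cite{journee}. Our passage to the limit and the final KL summation follow \cite{attouch}. We do not claim to shorten the classical argument for exact steps. Our contribution is to make an argument of that kind work for the inexact ones.

Section~\ref{sec:back} recalls the problem and the algorithm. Section~\ref{sec:main} gives the corrected theorem, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

Throughout, matrices are $m\times n$ with $m\le n$ unless stated otherwise. We write $\ip XY=\operatorname{tr}(X^\top Y)$, $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ for the singular values, and $\row(X)$ for the row space. All projectors are orthogonal. We use two textbook facts \cite{horn}: von Neumann's inequality $\ip XY\le\sum_i\sigma_i(X)\sigma_i(Y)$, and that multiplication by a projector increases no singular value.

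\section{Background}\label{sec:back}

\subsection{Nonconvex Low-Rank Regularization}

For $\lambda>0$, the problem is
\begin{equation}\label{eq:problem}
\min_X F(X)\equiv f(X)+\lambda r(X),
\end{equation}
under the following assumptions.
\begin{itemize}
\item[A1.] $f$ is differentiable and $\nabla f$ is $\rho$-Lipschitz.
\item[A2.] $\inf f>-\infty$.
\item[A3.] $r(X)=\sum_{i=1}^m w_i\hat r(\sigma_i(X))$, where $0\le w_1\le\dots\le w_m$, and $\hat r:[0,\infty)\to\R$ is lower semicontinuous and non-decreasing with $\hat r(0)=0$.
\end{itemize}
In \cite{yao15}, all $w_i=1$ and $\hat r$ is also concave, which is a special case. The weights let us include the TNN.

As in \cite{yao15,gong}, given a decomposition $r=r_1-r_2$ into finite convex functions, $X$ is \emph{critical} if
\begin{equation}\label{eq:crit}
0\in\nabla f(X)+\lambda\partial r_1(X)-\lambda\partial r_2(X).
\end{equation}
The decomposition must be fixed in advance. Otherwise, adding a large multiple of $\FN{\cdot-X}$ to both parts would make any $X$ critical.

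For $\mu>0$, $\prox_{\mu r}(Z)$ is the set of minimizers of
\[
h_Z(Y)=\tfrac12\FN Y^2-\ip YZ+\mu r(Y).
\]
Given an SVD $Z=\sum_i\sigma_iu_iv_i^\top$, generalized singular value thresholding \cite{lu} returns $\mathcal T(Z)=\sum_iy_iu_iv_i^\top$. Here, $y_i$ is any maximizer, for $s=\sigma_i$, in
\begin{equation}\label{eq:psi}
\psi_i(s)=\max_{y\ge0}\left\{sy-\tfrac12y^2-\mu w_i\hat r(y)\right\}.
\end{equation}

\subsection{The FaNCL Algorithm}

Algorithm~\ref{alg} restates FaNCL in terms of subspaces. The cutoff $\gamma$ in step~6 only saves work, by skipping singular values for which $y_i=0$ is optimal.\footnote{We take $\gamma$ to have this defining property. The value printed in \cite{yao15} for the capped-$\ell_1$ penalty is corrected in \cite{yao19}. The two values agree in our examples.}

\begin{algorithm}[ht]
\caption{FaNCL \cite{yao15}.}\label{alg}
\begin{algorithmic}[1]
\STATE fix $\tau>\rho$, $\lambda^0>\lambda$, $\nu\in(0,1)$, $X^1=0$, and Gaussian $V^0,V^1\in\R^{n\times k}$;
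\FOR{$t=1,2,\dots$}
\STATE $\lambda^t=\lambda+\nu(\lambda^{t-1}-\lambda)$, \ $Z^t=X^t-\frac1\tau\nabla f(X^t)$;
\STATE $\cR^t=\Span([V^t,V^{t-1}])$;
\STATE run the power method on $Z^t$ from $\cR^t$, obtaining $Q^t$ with orthonormal columns;
\STATE with $\mu=\mu_t\equiv\lambda^t/\tau$, compute $X^{t+1}=\mathcal T(Q^tQ^{t\top}Z^t)$ from the SVD of $Q^{t\top}Z^t$, and store in $V^{t+1}$ the right singular vectors whose singular values exceed $\gamma$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need only two properties of steps 4 and 5.
\begin{itemize}
\item[P1.] $\row(X^t)\subseteq\cR^t$.
\item[P2.] There is a chain of subspaces $\cR_1,\cQ_1,\dots,\cR_q,\cQ_q$ from $\cR_1=\cR^t$ to $\cQ_q=\Span(Q^t)$, with $\cQ_j\supseteq Z^t\cR_j$ and $\cR_{j+1}\supseteq Z^{t\top}\cQ_j$.
\end{itemize}
The length $q\ge1$ is arbitrary and may vary with $t$. In \cite{yao15}, the power method is restarted from the right singular vectors of $Q^{t\top}Z^t$ if a sufficient decrease test fails. A restart only lengthens the chain, so P1 and P2 cover every infinite run of the published algorithm. They also remain true if $\cR^t$ is enlarged.

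\subsection{The KL Inequality}

A function is \emph{definable} if its graph belongs to a fixed o-minimal structure \cite{bolte}. One such structure contains all semialgebraic functions together with $\exp$ and $\log$. It thus contains the square and logistic losses and the five regularizers above. The following result is used only for convergence of the whole sequence.

\begin{prop}[{\cite[Theorem 11 of the arXiv version]{bolte}}]\label{pr:kl}
Let $\Phi:\R^N\to\R\cup\{+\infty\}$ be lower semicontinuous and definable, $\mathcal B$ a ball, and $e\in\R$. There are $\eta>0$ and an increasing concave $C^1$ function $\varphi:(0,\eta)\to(0,\infty)$ such that
\[
\varphi'(\Phi(x)-e)\,\|\xi\|\ge1
\]
whenever $x\in\mathcal B$, $e<\Phi(x)<e+\eta$, and $\xi$ is a Fr\'echet subgradient of $\Phi$ at $x$.\footnote{In \cite{bolte}, $\varphi$ is definable, so $\varphi'$ is monotone near $0$. If $\varphi'$ is non-decreasing there, a linear function can replace $\varphi$. Hence $\varphi$ can be taken concave.}
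\end{prop}

In particular, $\xi$ can be the gradient at $x$ of any $C^1$ function that lies below $\Phi$ and equals it at $x$.

\section{Proposed Analysis}\label{sec:main}

The analysis has two ideas. First, the best proximal objective on a subspace depends only on singular values, and the power method can only increase these. Second, a matrix that is not an exact proximal point can be improved using one extra direction.

\subsection{Proximal Step on a Subspace}

Define
\[
\Psi(Z)=\sum_{i=1}^m\psi_i(\sigma_i(Z)).
\]
By \eqref{eq:psi}, each $\psi_i$ is convex and non-decreasing, $\psi_i(0)=0$, and $\psi_1\ge\dots\ge\psi_m\ge0$. The following Proposition is the thresholding formula of \cite{lu}, with its optimal value recorded.

\begin{prop}\label{pr:value}
Let $P$ be a projector. The minimum of $h_Z$ over $\{Y:Y=YP\}$ is $-\Psi(ZP)$, and is attained at $\mathcal T(ZP)$. The minimum over $\{Y:Y=PY\}$ is $-\Psi(PZ)$, and is attained at $\mathcal T(PZ)$.
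\end{prop}

\subsection{The Comparison Inequality}

Let $h_t$ be $h_{Z^t}$ with $\mu=\mu_t$, and let $P_t$ be the projector onto $\cR^t$. Put $F_t=f+\lambda^tr$ and $c=\frac{\tau-\rho}2$. The next Proposition contains all that we need about the power method.

\begin{prop}\label{pr:key}
For every $t$ and every matrix $Y$,
\begin{equation}\label{eq:key}
h_t(X^{t+1})\le h_t(Y)+\ip{Y-YP_t}{Z^t}.
\end{equation}
Consequently, $a_t\equiv h_t(X^t)-h_t(X^{t+1})\ge0$, and
\begin{equation}\label{eq:dec}
F_t(X^t)-F_t(X^{t+1})\ge\tau a_t+c\FN{X^{t+1}-X^t}^2.
\end{equation}
\end{prop}

The test in \cite{yao15} asks for a decrease with constant $c/2$. Thus, when evaluated with the current $\lambda^t$, it always succeeds at the first attempt. This agrees with the experimental observation in \cite{yao15} that restarts are not needed.

\subsection{One Extra Direction Suffices}

Inequality \eqref{eq:key} is useful only for matrices whose rows are close to $\cR^t$. The following Proposition shows that few comparisons are needed.

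\begin{prop}\label{pr:one}
Suppose that $h_Z(X)\le h_Z(Y)$ whenever $\row(Y)\subseteq\row(X)+\Span(g)$ for some $g\in\R^n$. Then $X\in\prox_{\mu r}(Z)$.
\end{prop}

\subsection{Convergence Analysis}

The warm start can lose a direction permanently (Section~\ref{sec:noncrit}). Either of the following conditions prevents this.
\begin{itemize}
\item[C1.] For all large $t$, $\Span(Q^t)$ contains leading left singular vectors $u_1,\dots,u_{\hat k}$ of $Z^t$, where $\hat k$ is such that $y_i=0$ is optimal for $\sigma_i(Z^t)$ whenever $i>\hat k$.
\item[C2.] Step 4 uses $\cR^t=\Span([V^t,V^{t-1},g^t])$, where $g^t\sim\mathcal N(0,I)$ is drawn independently of the past.
\end{itemize}
Condition C1 is the hypothesis of \cite[Proposition III.3]{yao15}, on which the original proof relies when it treats the step as exact. Condition C2 costs one column, and assumes nothing about the accuracy of the power method.

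\begin{theorem}\label{th:main}
Under A1--A3, the iterates of Algorithm~\ref{alg}, with or without the extra column, have the following properties.
\begin{enumerate}
\item $c\sum_{t=1}^T\FN{X^{t+1}-X^t}^2\le F(X^1)-F(X^{T+1})$ for all $T$.
\item Under C1, or almost surely under C2, every limit point $X^*$ satisfies
\begin{equation}\label{eq:fix}
X^*\in\prox_{\frac\lambda\tau r}\left(X^*-\tfrac1\tau\nabla f(X^*)\right),
\end{equation}
and is critical for every decomposition $r=r_1-r_2$.
\item If $f$ and $\hat r$ are definable and $\{X^t\}$ is bounded, then $\sum_t\FN{X^{t+1}-X^t}<\infty$, so $\{X^t\}$ converges.
\end{enumerate}
\end{theorem}

Parts 1 and 3 need neither C1 nor C2. By part~1, the iterates are bounded whenever $\{X:F(X)\le F(0)\}$ is. Combining the three parts gives the corrected form of \cite[Theorem III.5]{yao15}. It includes the rate of \cite[Corollary III.6]{yao15}, with the bound halved.

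\begin{corollary}\label{cor}
Let $f$ and $\hat r$ be definable and $\{X^t\}$ bounded. Under C1, or almost surely under C2, $\{X^t\}$ converges to a critical point $X^*$ of \eqref{eq:problem}, and
\[
\min_{t\le T}\FN{X^{t+1}-X^t}^2\le\frac{F(X^1)-F(X^*)}{cT}.
\]
In particular, for each $\epsilon>0$, the stopping rule $\FN{X^{t+1}-X^t}\le\epsilon$ is met within $O(1/\epsilon^2)$ iterations.
\end{corollary}

As in \cite{yao15}, the rate concerns the step length and not the distance to $X^*$.

\section{Counterexamples}\label{sec:ex}

In this section, we refute each of the three original claims. We run the published algorithm in exact arithmetic, with QR returning a basis for the span of its input. All examples use the capped-$\ell_1$ penalty $\hat r(y)=\min(y,1)$, $w_i=1$, and
\[
\rho=1,\quad\tau=2,\quad\lambda=\tfrac18,\quad\lambda^0=1,\quad\nu=\tfrac34,\quad k=1.
\]
Then $\gamma=\mu_t<\frac12$. Problem \eqref{eq:psi} amounts to minimizing $\frac12(y-s)^2+\mu_t\min(y,1)$. For $s\ge2$ its solution is $y=s$, which costs $\mu_t$, while every $y\le1$ costs at least $\frac12$. So singular values $s\ge2$ are unchanged, and those with $s\le\mu_t$ are removed.

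In every run below, $r(X^t)$ is non-decreasing. Hence \eqref{eq:dec} also holds with $F$ in place of $F_t$, and no restart occurs whichever of the two is tested.

\subsection{Termination Need Not Be Finite}

Let $m=n=1$ and $f(x)=\frac12(x-4)^2$. Then $x^{t+1}=(x^t+4)/2$, so
\begin{equation}\label{eq:xt}
x^t=4-2^{3-t}.
\end{equation}
No iterate equals the limit, and $F'(x^t)=x^t-4\ne0$ for $t\ge2$. Every step is exact, so neither C1 nor C2 helps.

\subsection{The Iterates Need Not Converge}

Let $m=n=1$ and $f(x)=16\log(1+e^{-x/2})$, so that $f>0$ and $0<f''\le1$. Then $x^2=2$ and
\[
x^{t+1}=x^t+\frac4{1+e^{x^t/2}}.
\]
The sequence increases and the recursion has no fixed point, so $x^t\to\infty$. The steps are again exact, and $f$ is definable. Thus boundedness cannot be dropped from Corollary~\ref{cor}.

\subsection{The Limit Need Not Be Critical}\label{sec:noncrit}

Take the standard decomposition $r_1(X)=\sum_i\sigma_i(X)$ and $r_2(X)=\sum_i\max(\sigma_i(X)-1,0)$. Subgradients of both have spectral norm at most $1$. So \eqref{eq:crit} requires $\sigma_1(\nabla f(X))\le2\lambda=\frac14$.

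Let $m=n=2$ and $f(X)=\frac12\FN{X-\Diag(4,\frac12)}^2$. With $x^t$ as in \eqref{eq:xt}, we claim that almost surely
\[
X^t=\Diag(x^t,0),\qquad Z^t=\Diag(x^{t+1},\tfrac14).
\]
Indeed, $\cR^1=\R^2$ almost surely, so the first step is exact. Since $\mu_1>\mu_2=\frac{79}{256}>\frac14$, it removes the second singular value, and $V^2=\pm e_1$. Then $\cR^2=\Span([e_1,V^1])=\R^2$ almost surely, and the second step does the same. From then on, $\cR^t=\Span(Q^t)=\Span(e_1)$, however many power iterations are used. This proves the claim. At the limit $\Diag(4,0)$ we have $\sigma_1(\nabla f)=\frac12$, so the limit is not critical.

The failure can also occur when all computed singular vectors are kept, as in \cite{yao19}. Let $m=n=3$ and $f(X)=\frac12\FN{X-4I}^2$, and let $P$ project onto the plane $\cR^1$. By induction, $X^t=x^tP$, because $Z^t=\frac12(x^tP+4I)$ preserves this plane. At the limit $4P$ we have $\sigma_1(\nabla f)=4$. No step returns its input, so the extra hypothesis of \cite{yao19}, read as a condition on the run, is not sufficient.

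\section{Conclusion}\label{sec:concl}

In this paper, we revisited the convergence theorem of FaNCL. It is false as stated, and we proved a corrected version from a single comparison inequality. The examples show that three corrections are unavoidable: a tolerance in place of exact termination, bounded iterates, and some condition on the search subspace. We also assume definability for convergence of the whole sequence. We have not shown that this last assumption is necessary here, although smoothness alone does not force bounded gradient trajectories to converge \cite{absil}.

\begin{thebibliography}{99}
\footnotesize
\bibitem{lu} C.~Lu, C.~Zhu, C.~Xu, S.~Yan, and Z.~Lin, ``Generalized singular value thresholding,'' in \emph{AAAI}, 2015.
\bibitem{yao15} Q.~Yao, J.~T. Kwok, and W.~Zhong, ``Fast low-rank matrix learning with nonconvex regularization,'' in \emph{ICDM}, 2015. Long version: arXiv:1512.00984.
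\bibitem{yao19} Q.~Yao, J.~T. Kwok, T.~Wang, and T.-Y. Liu, ``Large-scale low-rank matrix learning with nonconvex regularizers,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2019. arXiv:1708.00146.
\bibitem{yao17} Q.~Yao, J.~T. Kwok, F.~Gao, W.~Chen, and T.-Y. Liu, ``Efficient inexact proximal gradient algorithm for nonconvex problems,'' in \emph{IJCAI}, 2017. arXiv:1612.09069.
\bibitem{gu} B.~Gu, D.~Wang, Z.~Huo, and H.~Huang, ``Inexact proximal gradient methods for non-convex and non-smooth optimization,'' arXiv:1612.06003.
\bibitem{lee} C.-P. Lee, L.~Liang, T.~Tang, and K.-C. Toh, ``Accelerating nuclear-norm regularized low-rank matrix optimization through Burer-Monteiro decomposition,'' arXiv:2204.14067.
\bibitem{bellavia} S.~Bellavia, L.~Bertini, D.~Palitta, and M.~Porcelli, ``Convergence analysis of the inexact singular value thresholding algorithm,'' arXiv:2611.36103.
\bibitem{attouch} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, pp.~91--129, 2013.
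\bibitem{gong} P.~Gong, C.~Zhang, Z.~Lu, J.~Huang, and J.~Ye, ``A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems,'' in \emph{ICML}, 2013.
\bibitem{oseledets} I.~Oseledets, M.~Rakhuba, and A.~Uschmajew, ``Alternating least squares as moving subspace correction,'' arXiv:1709.07286.
\bibitem{hastie} T.~Hastie, R.~Mazumder, J.~D. Lee, and R.~Zadeh, ``Matrix completion and low-rank SVD via fast alternating least squares,'' \emph{J. Mach. Learn. Res.}, vol.~16, pp.~3367--3402, 2015.
\bibitem{tao} T.~Tao, Y.~Qian, and S.~Pan, ``Convergence of the majorized PAM method with subspace correction for low-rank composite factorization model,'' arXiv:2406.04588.
\bibitem{halko} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness,'' \emph{SIAM Review}, vol.~53, pp.~217--288, 2011.
\bibitem{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre, ``Low-rank optimization on the cone of positive semidefinite matrices,'' \emph{SIAM J. Optim.}, vol.~20, 2010.
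\bibitem{horn} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\bibitem{bolte} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, pp.~556--572, 2007. arXiv:math/0601530.
\bibitem{absil} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.
\end{thebibliography}

\appendix

We write $\Delta_t=\FN{X^{t+1}-X^t}$.

\subsection{Proof of Proposition~\ref{pr:value}}

For any $B$ and $Y$, von Neumann's inequality and \eqref{eq:psi} give $h_B(Y)\ge-\Psi(B)$. The singular values of $\mathcal T(B)$ are the $y_i$ in decreasing order, so $r(\mathcal T(B))\le\sum_iw_i\hat r(y_i)$ by rearrangement. Hence $h_B(\mathcal T(B))\le-\Psi(B)$, and
\begin{equation}\label{eq:min}
\min h_B=h_B(\mathcal T(B))=-\Psi(B).
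\end{equation}
Now take $B=ZP$. On $\{Y:Y=YP\}$ we have $h_Z=h_B$. This set contains $\mathcal T(B)$, because $y_i=0$ when $\sigma_i(B)=0$. The case $B=PZ$ is the same. \qed

\subsection{Proof of Proposition~\ref{pr:key}}

Write $Z=Z^t$, and $\Pi_{\mathcal S}$ for the projector onto $\mathcal S$. If $\cQ\supseteq Z\cR$, then
\[
\sigma_i(\Pi_{\cQ}Z)\ge\sigma_i(\Pi_{\cQ}Z\Pi_{\cR})=\sigma_i(Z\Pi_{\cR}).
\]
By transposition, $\cR\supseteq Z^\top\cQ$ gives $\sigma_i(Z\Pi_{\cR})\ge\sigma_i(\Pi_{\cQ}Z)$. So $\Psi$ does not decrease along the chain in P2. By Proposition~\ref{pr:value} and \eqref{eq:min},
\[
h_t(X^{t+1})=-\Psi(Q^tQ^{t\top}Z)\le-\Psi(ZP_t)\le h_{ZP_t}(Y).
\]
The last term is the right-hand side of \eqref{eq:key}. Taking $Y=X^t$ and using P1 gives $a_t\ge0$. Finally, expanding $h_t$ and using A1,
\begin{align*}
-\tau a_t&=\ip{\nabla f(X^t)}{X^{t+1}-X^t}+\tfrac\tau2\Delta_t^2\\
&\qquad+\lambda^t\big(r(X^{t+1})-r(X^t)\big)\\
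&\ge F_t(X^{t+1})-F_t(X^t)+c\Delta_t^2,
\end{align*}
which is \eqref{eq:dec}. \qed

\subsection{Proof of Proposition~\ref{pr:one}}

Let $P$ project onto $\row(X)$. Choose an SVD of $Z$ with $v_1,\dots,v_{j-1}\in\row(X)$ and $j$ as large as possible.

If $j>m$ or $\psi_j(\sigma_j(Z))=0$, then $\psi_i(\sigma_i(Z))=0$ for all $i\ge j$, and we can take these $y_i$ to be zero. The rows of $\mathcal T(Z)$ then lie in $\row(X)$. So $h_Z(X)\le h_Z(\mathcal T(Z))=\min h_Z$, as required.

Suppose instead that $\psi_j(\sigma_j(Z))>0$, so that $\sigma_j(Z)>0$. Every unit vector $v\in\row(X)$ orthogonal to $v_1,\dots,v_{j-1}$ has $\|Zv\|<\sigma_j(Z)$, since otherwise it could serve as $v_j$. Let $P'$ project onto $\row(X)+\Span(v_j)$. By the min-max principle,
\[
\sigma_j(ZP)<\sigma_j(Z)=\sigma_j(ZP').
\]
As $\psi_j$ is convex and $\psi_j(0)=0$, this gives $\psi_j(\sigma_j(ZP))<\psi_j(\sigma_j(ZP'))$. Also $\sigma_i(ZP)\le\sigma_i(ZP')$ for all $i$, because $ZP=ZP'P$. By Proposition~\ref{pr:value},
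\[
h_Z(\mathcal T(ZP'))=-\Psi(ZP')<-\Psi(ZP)\le h_Z(X).
\]
This contradicts the hypothesis with $g=v_j$. \qed

\subsection{Proof of Theorem~\ref{th:main}, Parts 1 and 2}

\subsubsection{Descent}
We have $F\le F_{t+1}\le F_t$, and $F_1(X^1)=F(X^1)$ since $X^1=0$. Summing \eqref{eq:dec} proves part~1. By A2, $\Delta_t\to0$.

\subsubsection{Passing to the limit}
Let $X^t\to X^*$ along a subsequence. Along it, $X^{t+1}\to X^*$ and $Z^t\to Z^*\equiv X^*-\frac1\tau\nabla f(X^*)$. Let $h_*$ be $h_{Z^*}$ with $\mu=\lambda/\tau$. Since $r$ is lower semicontinuous, for each fixed $Y$,
\begin{equation}\label{eq:lim}
h_*(X^*)\le\liminf h_t(X^{t+1}),\qquad h_t(Y)\to h_*(Y).
\end{equation}

Under C1, for large $t$, the matrices $Q^tQ^{t\top}Z^t$ and $Z^t$ share their first $\hat k$ singular values, and the others contribute nothing to $\Psi$. Thus $h_t(X^{t+1})=-\Psi(Z^t)\le h_t(Y)$ for all $Y$, and \eqref{eq:lim} gives \eqref{eq:fix}.

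Under C2, take open balls $\mathcal B\subset\R^{m\times n}$ and $\mathcal B'\subset\R^n$ with rational centers and radii. At each visit of $X^t$ to $\mathcal B$, the event $g^t\in\mathcal B'$ has the same probability $p>0$ given the past. The probability that $N$ visits occur after a given time and the first $N$ all miss is at most $(1-p)^N$. So, almost surely, infinitely many visits produce infinitely many hits. This holds simultaneously for the countably many pairs of balls. Therefore, almost surely, $(X^*,g)$ is a limit point of $(X^t,g^t)$ for every limit point $X^*$ and every $g$.

Now let $\row(Y)\subseteq\row(X^*)+\Span(g)$, so that $Y=AX^*+ug^\top$ for some $A$ and $u$. Pass to a subsequence with $(X^t,g^t)\to(X^*,g)$. The matrices $Y^t=AX^t+ug^{t\top}$ have rows in $\cR^t$ and tend to $Y$. Hence
\[
Y-YP_t=(Y-Y^t)(I-P_t)\to0.
\]
By \eqref{eq:key} and \eqref{eq:lim}, $h_*(X^*)\le h_*(Y)$. Proposition~\ref{pr:one} gives \eqref{eq:fix}.

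\subsubsection{Criticality}
Take any $G\in\partial r_2(X^*)$, and replace $r_2(Y)$ in $h_*$ by $r_2(X^*)+\ip G{Y-X^*}$. The result is a convex function that lies above $h_*$ and equals it at $X^*$. By \eqref{eq:fix}, it is minimized at $X^*$. Its optimality condition is $0\in\nabla f(X^*)+\lambda\partial r_1(X^*)-\lambda G$, which gives \eqref{eq:crit}. \qed

\subsection{Proof of Theorem~\ref{th:main}, Part 3}

Let $s_t=\sqrt{\lambda^{t-1}-\lambda}$, $E_t=F_{t-1}(X^t)+s_t^2$ and $d_t=E_t-E_{t+1}$. By \eqref{eq:dec},
\begin{equation}\label{eq:d}
d_t\ge\tau a_t+c\Delta_t^2+(1-\nu)s_t^2>0.
\end{equation}
So $E_t$ decreases strictly to a finite limit $e$. It suffices to show that $\sum_t\sqrt{d_t}<\infty$.

\subsubsection{Comparing with a rotation}
Write $\nabla f(X^t)X^{t\top}=S_t+K_t$, with $S_t$ symmetric and $K_t$ skew-symmetric. The skew-symmetric part of $Z^tX^{t\top}$ is then $-K_t/\tau$. Fix $\beta>\sup_t\FN{Z^tX^{t\top}}$.

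The matrix $Y=\exp(-\alpha K_t)X^t$ has the same row space and singular values as $X^t$. Diagonalizing $K_t$ over $\mathbb C$ shows that $\FN{\exp(-\alpha K_t)-I+\alpha K_t}\le\frac{\alpha^2}2\FN{K_t}^2$. So \eqref{eq:key} gives
\[
a_t\ge\ip{Y-X^t}{Z^t}\ge\Big(\frac\alpha\tau-\frac{\alpha^2\beta}2\Big)\FN{K_t}^2.
\]
Taking $\alpha=1/(\tau\beta)$,
\begin{equation}\label{eq:K}
\FN{K_t}^2\le2\tau^2\beta a_t.
\end{equation}

\subsubsection{A small subgradient}
For $0\le\ell\le m$, define
\[
\Phi_\ell(O,W,s)=f(OW)+(\lambda+s^2)r(W)+s^2
\]
if $O\in\R^{m\times m}$ is orthogonal and the last $m-\ell$ rows of $W$ vanish, and $\Phi_\ell=+\infty$ otherwise. Each $\Phi_\ell$ is lower semicontinuous and definable.

For $t\ge2$, let $\ell$ be the number of columns of $Q^{t-1}$. Extend $Q^{t-1}$ to an orthogonal matrix $O_t$, and put $x_t=(O_t,O_t^\top X^t,s_t)$. The $x_t$ are bounded, and $\Phi_\ell(x_t)=E_t$. On the domain of $\Phi_\ell$, Proposition~\ref{pr:value} gives $h_{t-1}(O_tW)\ge h_{t-1}(X^t)$. That is,
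\[
r(W)\ge b(W)\equiv\frac{h_{t-1}(X^t)+\ip{O_tW}{Z^{t-1}}-\frac12\FN W^2}{\mu_{t-1}},
\]
with equality at $W=O_t^\top X^t$. Hence the $C^1$ function
\[
f(OW)+(\lambda+s^2)b(W)+s^2-\tfrac12\ip{S_t}{OO^\top-I}
\]
lies below $\Phi_\ell$ and equals it at $x_t$. Its gradient there is
\[
\xi_t=\Big(K_tO_t,\ \tau O_t^\top(Z^{t-1}-Z^t),\ 2s_t\big(r(X^t)+1\big)\Big).
\]
The middle block has norm at most $(\tau+\rho)\Delta_{t-1}$, and $r(X^t)$ is bounded. By \eqref{eq:d} and \eqref{eq:K}, there is a constant $C$ with
\[
\|\xi_t\|\le C\big(\sqrt{d_{t-1}}+\sqrt{d_t}\big).
\]

\subsubsection{Summation}
Apply Proposition~\ref{pr:kl} to $\Phi_0,\dots,\Phi_m$, and let $\varphi$ be the sum of the resulting functions on their common interval. For all $t$ from some $t_0\ge2$ on, $\varphi'(E_t-e)\|\xi_t\|\ge1$. Put $\delta_t=\varphi(E_t-e)-\varphi(E_{t+1}-e)$. By concavity, $\delta_t\ge\varphi'(E_t-e)d_t$, and so $d_t\le C\delta_t(\sqrt{d_{t-1}}+\sqrt{d_t})$. By the AM--GM inequality,
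\[
\sqrt{d_t}\le C\delta_t+\tfrac14\big(\sqrt{d_{t-1}}+\sqrt{d_t}\big).
\]
Summing from $t_0$ to any $T$ gives
\[
\tfrac12\sum_{t=t_0}^T\sqrt{d_t}\le C\varphi(E_{t_0}-e)+\tfrac14\sqrt{d_{t_0-1}}.
\]
The right-hand side does not depend on $T$, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

The iterates converge by part~3, and the limit is critical by part~2. Letting $T\to\infty$ in part~1 and using lower semicontinuity gives $c\sum_t\Delta_t^2\le F(X^1)-F(X^*)$. The smallest of the first $T$ terms is at most their average, which gives the rate. \qed

\end{document}
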